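# An inverse Sanov theorem for processes of unknown memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the law of a process with values in a finite set is estimated using a context-tree prior of unbounded depth. Let the data come from a finite-order Markov chain, or a finite hidden Markov chain, with strictly positive parameters. We prove that the posterior distributions almost surely satisfy a large deviation principle at speed $(\log n)^2$. The rate function is explicit, and is finite only on mixtures of the true law $P$ with finitely many periodic orbits. We also show, for any source with positive Hölder transition probabilities, that the posterior mass of laws close in distribution and entropy to an ergodic $Q\ne P$ decays on a stretched exponential scale. The exponent tends to $h(Q)/(h(Q)+h(Q|P))$ as the neighbourhood shrinks. For the Markov and hidden Markov sources above, we deduce an asymptotic formula for the predictive probability of ruin in a favourable game. However large the capital, this probability is at least $\exp(-C(\log n)^2)$.

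## 1. Introduction and preliminaries

Probability measures $\mu_n$ on a metric space satisfy the large deviation principle (LDP) at speed $a_n$, with lower semicontinuous rate function $I\ge0$, if

$$\limsup_n a_n^{-1}\log\mu_n(F)\le-\inf_F I,\qquad \liminf_n a_n^{-1}\log\mu_n(G)\ge-\inf_G I$$

for closed $F$ and open $G$. The rate function is good if its level sets are compact.

Let $\Omega$ be a set with $m$ elements, $2\le m<\infty$. Write $H(\cdot)$ and $H(\cdot|\cdot)$ for entropy and relative entropy, and $h(\cdot)$, $h(\cdot|\cdot)$ for the corresponding rates of stationary processes. By Sanov's theorem, an i.i.d. sample from $\mu$ has empirical law near $\nu$ with probability roughly $e^{-nH(\nu|\mu)}$. Ganesh and O'Connell (1999) inverted this. For any prior on i.i.d. laws whose support contains $\mu$ and $\nu$, the posterior mass near $\nu$ is roughly $e^{-nH(\mu|\nu)}$. They concluded that a gambler who has watched $n$ rounds of a favourable game, and has capital of order $n$, regards ruin as exponentially unlikely.

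These conclusions rely on knowing that the observations are independent. In the intended applications to risk and network management (Ganesh et al., 1998), one seldom knows even a bound on the memory of the source. This paper determines what replaces them when no bound is assumed.

Speed $n$ is then unavailable: a prior that charges every open set of Markov chains, of every order, has rate function zero (Proposition 1). We find the correct asymptotics for the context-tree priors of Willems et al. (1995), with unbounded depth as in Willems (1998).

* For Markov and hidden Markov sources with positive parameters, there is an LDP at speed $(\log n)^2$. Its rate function does not depend on the hyperparameters (Theorem 1).
* Laws of positive entropy appear on stretched exponential scales (Theorem 2). For i.i.d. laws the exponent is $H(\nu)/(H(\nu)+H(\nu|\mu))$, so the arguments of the relative entropy return to their order in Sanov's theorem.
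* For the sources of Theorem 1, the predictive probability of ruin has an explicit rate at speed $(\log n)^2$ (Theorem 3). For independent unit bets lost with probability $0<p<1/2$, and capital of order $n$, it is
$$\exp\Big(-(1+o(1))\frac{(\log n)^2}{4\log(1/p)}\Big).$$

The reason is that the data cannot exclude a process which behaves like the true one until it meets a pattern not yet observed, and is then trapped. The cheapest traps are periodic. They need a branch of the context tree of length of order $\log n$, and each node on that branch adds parameters whose cost is of order $\log n$.

Our results hold almost surely, not for every sequence with a convergent empirical law. Strict positivity of the source is used throughout. Theorems 1–3 concern context-tree priors only.

The closest earlier results are at speed $n$. Papangelou (1996), Paschalidis and Vassilaras (2001) and Eichelsbacher and Ganesh (2002) treat Markov chains of fixed order. Shalizi (2009) and Su and Mukherjee (2021) treat more general dependent models under regularity conditions. Ganesh and O'Connell (2000) treat Dirichlet priors for independent data on compact spaces, and Henkes et al. (2026) study data-driven capital from a frequentist standpoint. For context trees of bounded depth, see Kontoyiannis et al. (2022) and Papageorgiou and Kontoyiannis (2024). The latter prove consistency and give the branching representation of the posterior that we use. A squared logarithm caused by one long branch also occurs in the work of Castillo and Ročková (2021) on regression trees.

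## 2. The LDP

A *past* is a left-infinite sequence $y$ of letters of $\Omega$. Write $y^{(j)}$ for the word formed by its last $j$ letters, and $[w]$ for the cylinder of pasts ending in the word $w$. A *kernel* $k$ assigns to each past a law $k(\cdot|y)$ on $\Omega$, and $k(w|y)$ is the probability that it generates $w$ next. It has order $d$ if it depends only on $y^{(d)}$. The norm on $\mathbb R^\Omega$ is the maximum norm.

Let $\mathcal S$ be the compact space of stationary laws on $\Omega^{\mathbb Z}$, with the weak topology. We also regard its elements as laws of the past, and write $Q(w)=Q([w])$. A law $Q$ is *compatible* with $k$ if $Q(wa)=\int_{[w]}k(a|y)\,Q(dy)$ for all $w$ and $a$. A positive kernel of finite order has a unique compatible law $Q_k$.

Fix an arbitrary initial past $\xi_0$, and put $\xi_i=\xi_0X_1\cdots X_i$. The data are generated from $\xi_0$ by a kernel $g$ satisfying

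$$g\ge g_0>0,\qquad \omega(w):=\sup_{y,z\in[w]}\|g(\cdot|y)-g(\cdot|z)\|\le Ce^{-\beta|w|}\tag{1}$$

for some $\beta>0$. Such a kernel has a unique compatible law $P$, which is ergodic (Walters, 1975). Summing the bound in (1) gives

$$C^{-1}P(w)\le g(w|y)\le CP(w),\qquad\text{and so}\qquad P(vw)\asymp P(v)P(w).\tag{2}$$

Also $g_0^{|w|}\le P(w)\le(1-g_0)^{|w|}$. For a prior $\pi$ on kernels, the posterior is $\pi^n(dk)\propto k(X_1\cdots X_n|\xi_0)\,\pi(dk)$.

**Proposition 1.** *Assume (1). Let $\pi$ be a prior on positive kernels of finite order which, for every $d$, charges every nonempty open set of those of order $d$. Then, almost surely, $n^{-1}\log\pi^n(Q_k\in G)\to0$ for every nonempty open $G\subset\mathcal S$.*

**Proof.** It suffices to treat one $G$ from a countable base. Choose $Q\in G$ with $Q\ge tP$ for some $t>0$. Let $k_d(a|y)=Q(y^{(d)}a)/Q(y^{(d)})$, so that $Q_{k_d}\to Q$. The cross-entropies $\int-\log k_d\,dP$ are at least $h(P)$. The sum of the first $j$ of them is $-\sum_{|w|=j}P(w)\log Q(w)\le jh(P)+o(j)$, so their lower limit is $h(P)$.

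By (2) and the ergodic theorem, for each $\epsilon>0$ there is therefore an open set of kernels of some order $d$, with laws in $G$, whose likelihood ratios relative to $g$ are eventually at least $e^{-\epsilon n}$. The marginal likelihood ratio is a nonnegative martingale, and so is bounded. ∎

From now on, $\pi$ is a *context-tree prior*. The children of a word $w$ are the words $aw$, $a\in\Omega$. Starting from the empty word, each word independently *splits* into its children with probability $s\in(0,1/m]$, and otherwise *stops* and becomes a leaf. The resulting tree $T$ is finite. Its leaves receive independent *rows* $q_w$ from a Dirichlet law $\tau$ with positive parameters, and $k(\cdot|y)=q_w$ for $y\in[w]$.

For a periodic past $y$, let $a_y$ be the letter that continues it, and put $\iota(y)=-\log g(a_y|y)$. Let $c(y)$ be the average of $\iota$ over the orbit of $y$. By (2), $\log P(y^{(j)})=-jc(y)+O(1)$. Define

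$$\rho(y)=\liminf_j\,-\tfrac1j\log\omega(y^{(j)})\in[\beta,\infty],\qquad \kappa=\frac{(m-1)^2}{4},$$

$$J(y)=\frac{\kappa}{c(y)}\left(\frac{2\rho(y)}{c(y)+2\rho(y)}\right)^2 ,$$

with $J(y)=\kappa/c(y)$ if $\rho(y)=\infty$. Note that $J$ is bounded below by a positive constant. Write $J(F)=\sum_{y\in F}J(y)$.

For words $v,v'$, put $\Delta(v,v')=\max_a\big(\inf_{[v]}g(a|\cdot)-\sup_{[v']}g(a|\cdot)\big)$. Call $g$ *regular* if, for each periodic $y$ with $\rho(y)<\infty$, the word $y^{(j)}$ has descendants $v_j,v_j'$ of length $j+o(j)$ with $\Delta(v_j,v_j')\ge e^{-j\rho(y)-o(j)}$. Positive kernels of finite order are regular, with $\rho=\infty$. So are finite hidden Markov chains with positive parameters, by Proposition 2 below.

**Theorem 1.** *Let $g$ satisfy (1) and be regular. Almost surely, the posterior laws of $Q_k$ satisfy the LDP on $\mathcal S$ at speed $(\log n)^2$, with good rate function*

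$$I(Q)=\begin{cases}\displaystyle\sum_{y:\,Q(\{y\})>0}J(y)&\text{if $Q$ is a mixture of $P$ and finitely many periodic orbits,}\\ \infty&\text{otherwise.}\end{cases}$$

*Without regularity, the upper bound still holds, and the lower bound holds with $J(y)$ replaced by $\kappa/c(y)$.*

Each level set of $I$ is a finite union of closed simplices, so $I$ is good. It vanishes only at $P$, so the posterior is consistent for every source satisfying (1).

### Estimates for the posterior

Put $\ell=\log n$ and $D=\lceil3\ell/|\log(1-g_0)|\rceil$. Constants $C$ may change from line to line. Unless stated otherwise, assertions hold almost surely for all large $n$, simultaneously for all words of length at most $D$. There are at most $n^C$ such words. We take $0<\eta\le g_0/4$ throughout, and use the following consequence of Markov's inequality and the Borel–Cantelli lemma.

($*$) If $\mathcal F_n$ is a nonrandom finite family of nonnegative variables with mean at most one, then eventually all of them are at most $n^2|\mathcal F_n|$.

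A *visit* to $w$ is a time $0\le i<n$ with $\xi_i\in[w]$. Let $N_w$ be the number of visits, $\mathbf N_w$ the vector counting the letters that follow them, and $\hat p_w=\mathbf N_w/N_w$. Put $n_w=nP(w)$, and let $M_w=\sum_{\text{visits}}(\delta_{X_{i+1}}-g(\cdot|\xi_i))$.

Call $w$ *heavy* if $n_w\ge e^{\sqrt\ell}$, and *light* otherwise. Call it *flat* if $n_w\omega(w)^2\le1$. Descendants of flat words are flat. By (1), there is $\epsilon_0\in(0,1/2)$ such that every word with $n_w\le n^{\epsilon_0}$ is flat, and every flat word has $\omega(w)\le n^{-\epsilon_0/2}$.

Fix a value $p_w$ of $g$ on each $[w]$. For words of any length, define

$$Y_w=\prod_{\text{visits}}\frac{p_w(X_{i+1})}{g(X_{i+1}|\xi_i)},\qquad Z_w=\int\prod_{\text{visits}}\frac{q(X_{i+1})}{g(X_{i+1}|\xi_i)}\,\tau(dq).$$

Any product of such factors, over words with disjoint cylinders, is a mixture of likelihood ratios and has mean one. Let $V_w$ be the prior expectation of $\prod_{\text{leaves}}Z$ for a tree grown from $w$. Then $V_w=(1-s)Z_w+s\prod_aV_{aw}$.

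Multiplying over the nodes of a tree shows that the posterior can be generated as follows. Every word independently decides to split with probability

$$\sigma_w=\frac{s\prod_aV_{aw}}{V_w},$$

and independently draws a row with law proportional to $q^{\mathbf N_w}\tau(dq)$, where $q^{\mathbf N}=\prod_aq(a)^{\mathbf N(a)}$. We let $\pi^n$ also denote the joint law of all these decisions and rows, including those outside $T$.

For counts $\mathbf N$ with total $N$ and frequencies $\hat p$, we have

$$(N+2)^{-C}\hat p^{\mathbf N}\le\int q^{\mathbf N}d\tau\le\hat p^{\mathbf N},\tag{3}$$

$$\int q^{\mathbf N}d\tau\le CN^{-(m-1)/2}\hat p^{\mathbf N}\qquad\text{if }\min\hat p\ge g_0/2,\tag{4}$$

$$\int_{\|q-p\|\le\eta}q^{\mathbf N}d\tau\ge C_\eta^{-1}(N+1)^{-(m-1)/2}p^{\mathbf N}\qquad\text{if }\min p\ge g_0/2.\tag{5}$$

The first two follow from Stirling's formula. For (5), apply Jensen's inequality to Lebesgue measure on the ball of radius $\eta/\sqrt{N+1}$ about $p$. On that ball, $\log(q(a)/p(a))$ has average at least $-C/(N+1)$.

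**Lemma 1.**

(a) *$N_w\le C(n_w+\ell^3)$, and $N_w\ge n_w/C$ if $n_w\ge\ell^3$.*

(b) *Let $\mathcal W_n$ be a nonrandom finite family of sets $W$, each consisting of words with disjoint cylinders and $n_w\ge\ell^3$. Then, for all $W\in\mathcal W_n$,*
$$\sum_{w\in W}\|M_w\|^2/N_w\le C(|W|+\ell+\log|\mathcal W_n|).$$
*In particular, if $n_w\ge\ell^3$, then $\hat p_w$ is within $C\sqrt{\ell/n_w}$ of an average of values of $g$ on $[w]$.*

(c) *If $u$ is flat, then $N_u\omega(u)^2\le C$, $Y_u\ge n^{-C}$ and $n^{-C}\le V_u\le n^C$.*

**Proof.** (a) The empty word is trivial. Otherwise discard the first $|w|$ times, and divide the rest into residue classes modulo $|w|$. By (2), each time in a class is a visit with conditional probability between $P(w)/C$ and $CP(w)$, given the earlier ones. Chernoff's bound gives failure probability at most $e^{-\ell^2/C}$ for each class, and a union bound applies.

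(b) We use the method of mixtures (Robbins, 1970). For each letter $a$, Hoeffding's lemma shows that $\exp\sum_{w\in W}(\theta_wM_w(a)-\theta_w^2N_w/2)$ has mean at most one. Integrating over independent centred normal $\theta_w$ of variance $1/n_w$, the same holds for

$$\prod_{w\in W}\Big(\frac{n_w}{n_w+N_w}\Big)^{1/2}\exp\frac{M_w(a)^2}{2(n_w+N_w)}.$$

Now use ($*$) and (a).

(c) The first bound follows from (a). On $[u]$ we have $\sum_ag(a|y)^2/p_u(a)\le1+C\omega(u)^2$. Hence $Y_u^{-1}e^{-C\omega(u)^2N_u}$ has mean at most one, and ($*$) gives $Y_u\ge n^{-C}$. By (5), $V_u\ge(1-s)Z_u\ge n^{-C}Y_u$. The upper bound on $V_u$ is ($*$) again. ∎

The next lemma gives the cost of a branch. A *path* is a sequence of words, each a child of the one before.

**Lemma 2.** *For every path $\Gamma$ of flat heavy words,*

$$\prod_{w\in\Gamma}\sigma_w\le\exp\Big(-2\kappa\sum_{w\in\Gamma}\log n_w+C\ell\log\ell\Big).$$

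**Proof.** Let $u$ be the first word of $\Gamma$, and let $\mathbb E_u$ denote prior expectation for a tree grown from $u$. The product equals

$$V_u^{-1}\,\mathbb E_u\Big[\mathbf 1\{\text{all of $\Gamma$ splits}\}\prod_{\text{leaves}}Z_w\Big].$$

For each word of $\Gamma$, select $m-1$ children not in $\Gamma$, and call these the side words. Let $j=\lceil3\log\ell/\log m\rceil$.

The prior probability that all of $\Gamma$ splits and some side word has no leaf within $j$ generations is at most $C\ell s^{\ell^3}$. By ($*$), this event contributes at most $n^Cs^{\ell^3}$ to the expectation. That is negligible, since the asserted bound is at least $e^{-C\ell^2}$.

Otherwise, choose such a leaf for each side word, and call the resulting set $W$. There are at most $e^{C\ell\log\ell}$ possible pairs $(\Gamma,W)$. The contribution of $W$ is at most

$$\prod_{w\in W}\frac{Z_w}{Y_w}\cdot\mathbb E_u\Big[\mathbf 1\{W\text{ consists of leaves}\}\prod_{w\in W}Y_w\prod_{\text{other leaves}}Z_w\Big].$$

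The second factor has mean at most one, so by ($*$) it is at most $e^{C\ell\log\ell}$.

If $w\in W$ arises from $w'\in\Gamma$, then $n_w\ge\ell^{-C}n_{w'}\ge\ell^3$ by (2). Since $\|\hat p_w-p_w\|\le\|M_w\|/N_w+\omega(w)$, it follows from (4) and Lemma 1 that

$$\frac{Z_w}{Y_w}\le CN_w^{-(m-1)/2}e^{N_wH(\hat p_w|p_w)}\le\ell^C\,n_{w'}^{-(m-1)/2}e^{C\|M_w\|^2/N_w}.$$

Multiply over $W$ and apply Lemma 1(b). Each $w'$ occurs $m-1$ times, and $(m-1)^2/2=2\kappa$. Finally, $V_u\ge n^{-C}$. ∎

**Lemma 3.**

(a) *If $w$ is heavy, then $\sigma_w\ge C^{-1}(N_w+1)^{-2\kappa}$.*

(b) *Suppose $w$ has descendants $v,v'$ with $\Delta=\Delta(v,v')>0$ and $\Theta=\Delta^2\min(n_v,n_{v'})\ge\ell^3$. Then $1-\sigma_w\le e^{-\Theta/C}$.*

**Proof.** (a) The odds of splitting are at least $C^{-1}\prod_aZ_{aw}/Z_w$. Apply (4) to $w$, and (5) with $p=\hat p_w$ to its $m$ children.

(b) By Lemma 1(b), $\|\hat p_v-\hat p_{v'}\|\ge\Delta/2$. The smallest tree rooted at $w$ with $v,v'$ as leaves has at most $C\ell$ leaves. Bound $V_w$ below by the term for this tree. Then (3) gives

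$$Z_w/V_w\le\exp\big(C\ell^2-N_vH(\hat p_v|\hat p_w)-N_{v'}H(\hat p_{v'}|\hat p_w)\big),$$

and Pinsker's inequality completes the proof. ∎

Fix $0<\epsilon\le\epsilon_0/2$. A *gate* is a word $u$ with $n_u\le n^\epsilon$ whose parent does not satisfy this inequality. Every past ends in exactly one gate. Gates are flat and heavy, and have length at least $\ell/C$. A gate is *open* if the tree grown from it contains a light word.

A word $w$ is *bad* if it is heavy, decides to stop, and has $\|q_w-g(\cdot|y)\|>\eta$ for some $y\in[w]$.

**Lemma 4.** *For all integers $r\ge1$ and all $t>0$,*

$$\pi^n(\text{at least $r$ gates are open})\le e^{-r\epsilon^2\ell^2/C},\qquad \pi^n\Big(\sum_{w\text{ bad}}n_w\ge t\Big)\le2e^{-t/C_\eta}.$$

**Proof.** By (2), an open gate starts a path of $\lfloor\epsilon\ell/C\rfloor$ splitting words, each with $n_w\ge n^{\epsilon/2}$. By Lemma 2 and a union bound over paths, the expected number of open gates is at most $e^{-\epsilon^2\ell^2/C}$. The first claim follows by independence.

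Each heavy word is bad with probability at most $e^{-2n_w/C_\eta}$. Indeed, only finitely many words have $\omega(w)>\eta/3$. By continuity of $g$, each of them has descendants with $\Delta>0$, so Lemma 3(b) applies. For the other words, $\hat p_w$ is within $\eta/2$ of every value of $g$ on $[w]$. By (3) and Pinsker's inequality,

$$\pi^n(\|q_w-\hat p_w\|>\eta/2)\le(N_w+2)^Ce^{-N_w\eta^2/2}.$$

By independence, $\exp(\sum_{\text{bad}}n_w/C_\eta)$ therefore has posterior mean at most $\prod_{\text{heavy}}(1+e^{-n_w/C_\eta})\le2$. ∎

In particular, a bad word exists with probability at most $2\exp(-e^{\sqrt\ell}/C_\eta)$, and

$$\pi^n\Big(\sup_y\|k(\cdot|y)-g(\cdot|y)\|\le\eta\Big)\to1.\tag{6}$$

Given $K>0$ and integers $r,L$, let $\mathcal K_L$ be the set of positive finite-order kernels $k$ admitting at most $r$ *exceptional words*, each of length at least $L$, with two properties:

* $\|k-g\|\le1/L$ outside the cylinders of these words;
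* the pasts of period at most $L$ in these cylinders form a set $F$ with $J(F)\le K$.

**Lemma 5.** *If $K'<K$, there is $r$ such that, for every $L$, eventually $\pi^n(k\notin\mathcal K_L)\le e^{-K'\ell^2}$.*

**Proof.** Take as exceptional words the open gates belonging to $T$. Every light leaf descends from one of them. By Lemma 4, if $r$ is large in terms of $K$ and $\epsilon$, then outside an event of probability $e^{-K\ell^2}$ there are at most $r$ of them and the first property holds.

Let $y$ be periodic, write $c=c(y)$, and put $j^*=\ell/(c+2\rho(y))$. If the gate of $y$ belongs to $T$, then the words $y^{(j)}$ with

$$j^*+\epsilon\ell\le j\le(1-2\epsilon)\ell/c$$

all split. These words are flat and heavy. Moreover,

$$2\kappa\int_{j^*}^{\ell/c}(\ell-jc)\,dj=J(y)\ell^2.\tag{7}$$

Lemma 2 thus bounds the probability that they all split by $\exp(-(1-C\epsilon)J(y)\ell^2)$, with $C$ independent of $y$.

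For distinct $y$, these paths are eventually disjoint, so the bounds multiply. There are only finitely many sets $F$ of pasts of period at most $L$. Summing over those with $J(F)>K$, and taking $\epsilon$ small, proves the lemma. ∎

We shall use a normal form for sequences $k_L\in\mathcal K_L$ with $L\to\infty$. Along a subsequence, the number of exceptional words is constant, and each of them has one of two types:

* *type I*: it is a suffix of a fixed periodic past;
* *type II*: its least period tends to infinity.

The fixed pasts form a set $F$ with $J(F)\le K$. Two occurrences of a word are at least its least period apart.

The last lemma constructs traps. Let $B$ be a nonempty set of flat words of a common length $d\le D$, and let $\mathcal A$ be the set of their proper ancestors. Obtain $\mathcal A'$ from $\mathcal A$ by deleting the non-flat words with $\sigma_w\ge1/2$. Let $\mathcal E(B)$ be the event that $B$ consists of leaves, that $T$ has depth at most $D$, and that $\|k-g\|\le\eta$ outside the cylinders of $B$.

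**Lemma 6.** *Uniformly in $B$,*

$$\pi^n(\mathcal E(B))\ge n^{-C_\eta|B|}\prod_{w\in\mathcal A'}(N_w+1)^{-2\kappa}.$$

*Fix $\lambda>0$, and condition on a tree with leaves including $B$ and on all other rows. Then the rows at $B$ lie within $n^{-\lambda}$ of any prescribed probability vectors with probability at least $\prod_{w\in B}n^{-C_\lambda(N_w+1)}$.*

**Proof.** We impose three independent requirements.

First, all non-flat words of $\mathcal A$ split. They are heavy, so Lemma 3(a) applies.

Second, consider the children of these words that are not in $\mathcal A\cup B$. We require that the trees grown from them have only heavy leaves, none of them bad. Such a child $w$ has $n_w\ge n^{\epsilon_0}/C$, so any light descendant lies beyond a gate. By Lemma 4, this requirement has probability at least $1/2$.

Third, let $u$ be a minimal flat word of $\mathcal A\cup B$. There are at most $|B|$ of these. We require the tree grown from $u$ to have precisely the descendants of $u$ in $\mathcal A$ (including $u$, if it is in $\mathcal A$) as internal nodes. We also require its leaves outside $B$ to have rows within $\eta/2$ of $p_u$. The probability of this is

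$$\frac{Y_u}{V_u}\times(\text{prior probability of the tree})\times\prod_{\text{leaves }w}\int\frac{q^{\mathbf N_w}}{p_u^{\mathbf N_w}}\,\tau(dq),$$

where the integrals are over the permitted rows. The first factor is at least $n^{-C}$ by Lemma 1(c). Use (3) at leaves in $B$, and (5) at the others. Each internal node has at most $m-1$ children of the latter kind, and their counts do not exceed its own. Since $|\mathcal A|\le D|B|$, multiplying these estimates gives the first claim.

For the second claim, the posterior density of a row relative to $\tau$ is at least $q^{\mathbf N_w}$. Every ball of radius $n^{-\lambda}$ in the simplex contains a ball of comparable radius on which all coordinates are at least $n^{-\lambda}/C$. ∎

Apply this to $B=\{y^{(D)}:y\in F\}$, where $F$ is a finite nonempty set of periodic pasts. If $g$ is regular, then

$$\pi^n(\mathcal E(B))\ge\exp\big(-J(F)\ell^2-o(\ell^2)\big).\tag{8}$$

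To see this, suppose $\rho(y)<\infty$, and take $j_1=\lfloor j^*-\zeta\ell\rfloor$ with $\zeta>0$ small. Regularity supplies descendants of $y^{(j_1)}$ for which $\Theta$ exceeds a positive power of $n$. By Lemma 3(b), none of the words $y^{(j)}$ with $j\le j_1$ belongs to $\mathcal A'$.

For the remaining words, and for all of them if $\rho(y)=\infty$, Lemma 1(a) gives $\log(N_{y^{(j)}}+1)\le(\ell-jc(y))^++C\log\ell$. Now use (7) and let $\zeta\to0$. Without regularity, summing over all $j$ gives (8) with $\kappa/c(y)$ in place of $J(y)$.

The counts $N_{y^{(D)}}$ are almost surely bounded in $n$. Indeed, a visit at some time $i\ge D$ has probability at most $Cn^{-2}$. A visit at a time $i<D$ requires $X_1\cdots X_i$ to occur in $y$, which happens for only finitely many $i$. Consequently, prescribing the rows at $B$ to within $n^{-\lambda}$ does not alter (8).

### Proof of Theorem 1

*LD upper bound:* Let $\mathcal C\subset\mathcal S$ be closed, and let $0<K<\inf_{\mathcal C}I$. By Lemma 5, it suffices to show, for each $r$, that no $k\in\mathcal K_L$ has $Q_k\in\mathcal C$ when $L$ is large.

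Otherwise, take a sequence $k_L$ in normal form with $Q_{k_L}\to Q\in\mathcal C$. The $Q_{k_L}$-mass of a type II cylinder is at most the reciprocal of its least period, and so tends to zero. A fixed cylinder $[w]$ containing no point of $F$ is eventually disjoint from the type I cylinders. Hence

$$Q(wa)=\int_{[w]}g(a|y)\,Q(dy)$$

for all such $w$. Thus, under $Q$, the conditional law of the next letter is $g$ outside $F$.

Under a stationary law, a sequence whose past has period $p$ almost surely has period $p$ throughout. This is because the events that this holds up to time $t$ decrease with $t$ and have equal probability. At a periodic atom of $Q$, the next letter is therefore deterministic. Since $g$ is positive, every such atom belongs to $F$.

Removing these atoms leaves a stationary measure compatible with $g$, which must be a multiple of $P$. Hence $I(Q)\le J(F)\le K$, a contradiction.

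*LD lower bound:* Let $G$ be open, and let $Q\in G$ have $I(Q)<\infty$. The case $Q=P$ follows from the upper bound. Otherwise write $Q=(1-t)P+tR$, where $R$ has a finite set $F$ of periodic atoms. As $G$ is open, we may assume $0<t<1$.

Work on $\mathcal E(B)$, with $B=\{y^{(D)}:y\in F\}$. Let $k^0$ be obtained from $k$ by replacing its rows at $w\in B$ by $p_w$. Then $\|k^0-g\|\le\eta$ everywhere. By compactness and uniqueness of $P$, the law $Q_{k^0}$ tends uniformly to $P$ as $\eta\to0$. So, for small $\eta$, the law

$$Q^*=(1-t)Q_{k^0}+tR$$

lies in $G$, at a distance from its complement that is bounded below.

Consider the kernel of order $D$ with rows $q^*_w(a)=Q^*(wa)/Q^*(w)$. Its stationary law agrees with $Q^*$ on words of length $D$. Its rows outside $B$ are those of $k^0$, because $R$ does not charge those words. Its entries are at least $(1-t)(g_0/2)^{D+1}\ge n^{-C}$.

Require the rows of $k$ at $B$ to be within $n^{-\lambda}$ of $q^*_w$, with $\lambda$ so large that their relative errors are at most $1/n$. By the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6), stationary probabilities are proportional to sums of products containing at most one entry from each row. The $D$-letter marginals of $Q_k$ and $Q^*$ thus differ by a factor $1+O(|F|/n)$, and so $Q_k\in G$ for large $n$.

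By (8) and the remark following it, $\pi^n(Q_k\in G)\ge\exp(-J(F)\ell^2-o(\ell^2))$. The version without regularity follows in the same way. ∎

**Proposition 2.** *A finite hidden Markov chain with strictly positive transition and emission probabilities has a regular kernel satisfying (1).*

**Proof.** Let $A_a$ be the positive matrix of probabilities of a hidden transition accompanied by the letter $a$, and let $A_w$ be the product along $w$. By Birkhoff's contraction theorem (Seneta, 1981, Chapter 3), the filter $f(y)$ is a Hölder function of the past. Since $g(w|y)=f(y)A_w\mathbf 1$, condition (1) holds. Moreover,

$$g(a|zw)-g(a|z'w)=\frac{\mathcal B_{w,a}(f(z),f(z'))}{g(w|z)\,g(w|z')},$$

where $\mathcal B_{w,a}$ is an antisymmetric bilinear form, linear in $A_w\otimes A_w$.

Choose pasts $z_i$ whose filters form a basis for the span of all filters. Let $b(w)$ be the vector of values $\mathcal B_{w,a}(f(z_i),f(z_{i'}))$. By (2), $\omega(w)\asymp\|b(w)\|/P(w)^2$.

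Take $a,i,i'$ giving the largest value. By continuity of $f$, there is $j_0$, independent of $w$, such that this value changes by at most half when $z_i,z_{i'}$ are altered outside their last $j_0$ letters. Hence $w$ has descendants $v,v'$ of length $|w|+j_0$ with $\Delta(v,v')\ge\omega(w)/C$.

It remains to show that the lower limit defining $\rho(y)$ is a limit. If $y$ has period $p$, the vectors $b_j=b(y^{(jp)})$ satisfy a linear recurrence, say of order $r$. Since $\omega(y^{(j)})$ is nonincreasing, $\|b_j\|$ is comparable to $\|(b_j,\dots,b_{j+r-1})\|$. The $j$th root of this norm converges, by the Jordan decomposition. Monotonicity deals with the intermediate lengths. ∎

## 3. Laws of positive entropy

The laws at which $I$ is finite are dense in $\mathcal S$, but their ergodic components other than $P$ have zero entropy. To see the other laws, we must also control the entropy. Fix a metric on $\mathcal S$. Let $U_\epsilon(Q)$ be the set of laws within $\epsilon$ of $Q$ whose entropy rate is within $\epsilon$ of $h(Q)$.

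**Theorem 2.** *Let $g$ satisfy (1). Almost surely, for every ergodic $Q\ne P$, the lower and upper limits as $n\to\infty$ of*

$$\frac{\log\big(-\log\pi^n(Q_k\in U_\epsilon(Q))\big)}{\log n}$$

*both converge, as $\epsilon\to0$, to*

$$\gamma(Q)=\frac{h(Q)}{h(Q)+h(Q|P)}.$$

This ratio of entropy to cross-entropy is familiar as the dimension of $Q$ relative to $P$, in the sense of Billingsley (1965).

**Proof.** Write $h=h(Q)$, $c=h+h(Q|P)=\int-\log g\,dQ$ and $\gamma=h/c\le1$. Fix a small $\alpha>0$.

*Upper bound on the posterior mass:* If $\gamma=0$, consistency suffices, so assume $\gamma>0$. Since $Q$ is not compatible with $g$, there is $\eta>0$ such that

$$Q_k\{y:\|k(\cdot|y)-g(\cdot|y)\|>\eta\}\ge2\eta\tag{9}$$

whenever $Q_k$ is close enough to $Q$.

We claim that, for small $\epsilon$ and large $n$, each $Q'\in U_\epsilon(Q)$ gives mass at least $1-\eta$ to the pasts satisfying

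$$Q'(y^{(j)})\le n^\alpha e^{-jh},\qquad P(y^{(j)})\ge n^{-\alpha}e^{-jc}\qquad(0\le j\le D).\tag{10}$$

Let $f$ be continuous and $\zeta>0$. By the $L^1$ ergodic theorem, the averages of $f$ over some fixed block length are within $\zeta$ of $\int f\,dQ$ in $L^1(Q')$, for all $Q'$ near $Q$. Dividing into blocks extends this, with $2\zeta$, to all sufficiently long averages.

Apply this to $-\log g$. Apply it also to $-\log g'$, where $g'$ is a positive finite-order kernel with $\int-\log g'\,dQ\le h+\zeta$. Put $P'=Q_{g'}$. For large $j$, both

$$j^{-1}\log P(y^{(j)})+c\qquad\text{and}\qquad j^{-1}\log P'(y^{(j)})+h$$

have $L^1(Q')$ norm at most $4\zeta$.

Next let $\chi=\log(Q'(y^{(j)})/P'(y^{(j)}))$. Under $Q'$, we have $\mathbb Ee^{-\chi}\le1$, so $\mathbb E\chi^-\le1$. The block entropy of $Q'$ is at least $jh(Q')$, so $\mathbb E\chi\le5\zeta j$ when $\epsilon\le\zeta$.

For small $\zeta$, Markov's inequality now gives (10), with $\alpha/2$ for $\alpha$, on a grid of values of $j$ whose spacing is a small fixed multiple of $\ell$. This grid has a bounded number of points. Monotonicity in $j$ gives (10) between them, and proves the claim.

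If $Q_k\in U_\epsilon(Q)$, the pasts satisfying both (10) and the inequality inside (9) have $Q_k$-mass at least $\eta$. Each lies in the cylinder of a bad leaf or of an open gate, where we take the gates at a level $n^{\epsilon'}$ with $\epsilon'\le\alpha$. For such a word $w$, (10) gives

$$Q_k(w)\le n^{2\alpha}P(w)^\gamma=n^{2\alpha-\gamma}n_w^\gamma.$$

This is at most $n^{2\alpha-\gamma}n_w$ for a bad leaf, and at most $n^{3\alpha-\gamma}$ for a gate. Hence either $\sum_{\text{bad}}n_w$ or the number of open gates is at least $\eta n^{\gamma-3\alpha}/2$. By Lemma 4, this has posterior probability at most $3\exp(-n^{\gamma-3\alpha}/C_\eta)$.

*Lower bound on the posterior mass:* Fix $\epsilon$, and let $l=t^2$ be large. By the ergodic and Shannon–McMillan theorems, we can choose $e^{l(h+o(1))}$ words of length $l$ whose frequencies of short patterns approach those of $Q$, and whose $P$-probabilities are $e^{-l(c+o(1))}$.

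Fix two letters $a\ne a'$. In each word, overwrite the first $t$ letters by $a$. Overwrite the letters at positions $t+1,2t+1,\dots$, and the last letter, by $a'$. This changes at most $2t$ letters, so by (2) the resulting set $\mathcal C$ has the same three properties. In any concatenation of its words, a run of $t$ copies of $a$ occurs exactly at the start of each word.

Let $R$ be the stationary concatenation of independent uniform words from $\mathcal C$. It is an irreducible Markov chain of order $2l$ on its support, with $h(R)=l^{-1}\log|\mathcal C|$. For large $l$, it belongs to $U_{\epsilon/2}(Q)$.

Let $B$ consist of the words of length $d=\lceil\ell/(c-\alpha)\rceil$ charged by $R$. For small $\alpha$ we have $d\le D$. For large $l$, (2) gives

$$|B|\le C_le^{d(h+\alpha)},\qquad n_w\le C_l\quad(w\in B).$$

In particular, $B$ consists of flat words. Require $\mathcal E(B)$, and require the rows at $B$ to be within $n^{-\lambda}$ of $R(wa)/R(w)$. By Lemmas 1(a) and 6, this has posterior probability at least $\exp(-C|B|\ell^4)$.

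Under such a kernel, the process leaves the cylinders of $B$ with probability at most $mn^{-\lambda}$ per step. From outside, it enters them within $d$ steps with probability at least $(g_0/2)^d$. Stationary entrance and exit rates are equal, so the mass outside these cylinders is at most $dmn^{-\lambda}(2/g_0)^d$. This tends to zero when $\lambda$ is large.

Every limit point of $Q_k$ is therefore carried by the support of $R$ and has its transition probabilities, so it equals $R$. Also $h(Q_k)=\int H(k(\cdot|y))\,Q_k(dy)\to h(R)$. Thus $Q_k\in U_\epsilon(Q)$ for large $n$, and the upper limit in the theorem is at most $(h+\alpha)/(c-\alpha)$. Let $\alpha\to0$. ∎

## 4. Application to the gambler's ruin problem

Let $\Omega\subset\mathbb R$ contain a positive number. Regard the letters as losses, and suppose that their mean under $P$ is negative. Let $S_j$ be the sum of the next $j$ losses. Write $\psi(u,k,y)$ for the probability that $\sup_jS_j>u$ when these are generated by $k$ from the past $y$. The predictive probability of ruin with capital $u$ is

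$$\Psi_n(u)=\int\psi(u,k,\xi_n)\,\pi^n(dk).$$

Under (1), the function $\Lambda(\theta)=\lim_jj^{-1}\log\mathbb E_Pe^{\theta S_j}$ is convex and analytic, and $\Lambda'(0)$ is the mean loss (Parry and Pollicott, 1990, Chapter 4). It therefore has a unique positive zero $\delta$.

For a periodic orbit $O$, let $\Sigma(O)$ be the total loss over one period. For $0<b<\infty$, define

$$E(b)=\min\Bigg\{b\delta,\ \inf_{O:\,\Sigma(O)>0}\ \sum_{y\in O}\min\Big(J(y),\frac{b\,\iota(y)}{\Sigma(O)}\Big)\Bigg\},$$

and put $E(\infty)=\min\{J(O):\Sigma(O)>0\}$. Note that $0<E(\infty)<\infty$.

**Theorem 3.** *In this setting, let $g$ satisfy (1) and be regular. Almost surely, whenever $u_n/(\log n)^2\to b\in(0,\infty]$,*

$$\lim_{n\to\infty}\frac{\log\Psi_n(u_n)}{(\log n)^2}=-E(b).$$

**Proof.** First let $b<\infty$.

*Lower bound:* Take $0<x<\Lambda'(\delta)$ and $j=\lceil u_n/x\rceil$. By (2) and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the event $S_j>u_n$ has $g$-probability at least $\exp(-j\delta\Lambda'(\delta)-o(j))$, from any past. On the event in (6), replacing $g$ by $k$ loses at most a factor $(1-\eta/g_0)^j$. Letting $\eta\to0$ and $x\to\Lambda'(\delta)$ gives the lower bound $-b\delta$.

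Now take an orbit $O$ with $\Sigma(O)>0$, and a subset $F\subset O$. Use (8), or (6) if $F$ is empty. For $y\in F$, require the row at $y^{(D)}$ to be within $n^{-3}$ of the mixture of $\delta_{a_y}$ and the uniform law with weights $1-1/n$ and $1/n$.

Let the future follow $O$ for $\lfloor u_n/\Sigma(O)\rfloor+1$ periods. After a bounded number of steps, the letters generated determine the position on $O$, so any row at $B$ that is used favours the required letter. The first $D$ steps thus have probability at least $n^{-C}$. Each later period has probability at least $\exp(-\sum_{y\in O\setminus F}\iota(y)-C\eta)$. This gives the lower bound

$$-J(F)-\frac b{\Sigma(O)}\sum_{y\in O\setminus F}\iota(y).$$

Optimizing over $O$ and $F$ completes the lower bound.

*Upper bound:* We claim that if $K,\theta>0$ and $K+b\theta<E(b)$, then for each $r$ there is $L$ such that

$$\psi(u,k,y)\le Le^{-\theta u}\qquad\text{for all }k\in\mathcal K_L,\ y,\ u.\tag{11}$$

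Otherwise, take a sequence of counterexamples $k_L$ in normal form. Let $\bar F$ be the union of the orbits meeting $F$. By the definition of $E(b)$, we have $\theta<\delta$, and

$$\sum_{y\in O\setminus F}\iota(y)>\theta\Sigma(O)\qquad\text{for each orbit $O\subset\bar F$ with }\Sigma(O)>0.\tag{12}$$

Let $U$ be the set of pasts agreeing with a point of $\bar F$ in their last $d$ letters, where $d$ will be chosen later. For $L\ge d$, it contains the type I cylinders. A *move* is either one step from outside $U$, or a whole stay in $U$, including the step that ends it.

For large $d$, a stay follows a single orbit $O$. If $\Sigma(O)\le0$, the walk rises by a bounded amount during the stay.

Suppose instead that $\Sigma(O)>0$. At a position $y\in O\setminus F$, the past is in no type I cylinder. Unless it is in a type II cylinder, the stay continues with probability at most $g(a_y|y)+\omega(y^{(d)})+1/L$. Among $j$ consecutive times, at most $r(1+j/p_L)$ are in type II cylinders, where $p_L\to\infty$. So, for any $\zeta>0$ and large $d$ and $L$, the probability of completing $j$ periods is at most

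$$C\exp\Big(-j\Big(\sum_{y\in O\setminus F}\iota(y)-\zeta\Big)\Big).$$

By (12), in both cases the maximal rise during a stay has exponential moment at $\theta$ bounded by a constant $C_1\ge1$, independent of large $d$ and $L$.

Since $\Lambda(\theta)<0$, we have $\mathbb Ee^{\theta S_j}\le C\lambda^j$ under $g$, from any past, for some $\lambda<1$. Fix an integer $t$, and let $L$ be large. In $j\le t$ consecutive steps from outside $U$, at most $r$ start in exceptional cylinders. The likelihood ratio of these steps relative to $g$ is thus at most $2g_0^{-r}$. Hence, under $k_L$,

$$\mathbb E\big[e^{\theta S_j};\ \text{the first $j$ steps start outside }U\big]\le C_2\lambda^j\qquad(j\le t),$$

with $C_2$ independent of $t$.

Choose $t$ so that $C_2\lambda^t+tC_1C_2^2\lambda^{t-1}\le1/2$. Then choose $d$ so large that the process cannot return to $U$ within $t$ steps of leaving it. This is possible because the points of $\bar F$ are distinguished by a bounded number of final letters.

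A round of $t$ moves now contains at most one stay. From any past, its increment has exponential moment at $\theta$ at most $1/2$. Its maximal rise has exponential moment at most some $C_3$, independent of $L$. Summing over rounds gives $\mathbb Ee^{\theta\sup_jS_j}\le2C_3$. This contradicts the choice of $k_L$ for large $L$, and proves (11).

Given $0<x<E(b)$ and $0<K<E(b)-x$, choose $\theta$ with $x<b\theta<E(b)-K$. By (11) and Lemma 5, on letting $K$ increase,

$$\limsup_n\ell^{-2}\log\pi^n\big(\psi(u_n,k,\xi_n)\ge e^{-x\ell^2}\big)\le-(E(b)-x).$$

Dividing $[0,E(b)]$ into finitely many short intervals yields the upper bound for $\Psi_n(u_n)$.

Finally, let $b=\infty$. Ruin is certain when $Q_k$ has positive mean. Theorem 1, applied to this open set, gives the lower bound $-E(\infty)$.

For the upper bound, use monotonicity in $u$, together with the fact that $E(b')=E(\infty)$ for large finite $b'$. To check this fact, note that the sum for an orbit $O$ is at least $C^{-1}\min(|O|,b')$. Only finitely many orbits can therefore compete, and for these every term eventually equals $J(y)$. ∎

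For example, let the losses be independent, equal to $1$ with probability $p\in(0,1/2)$ and to $-1$ otherwise. Then $J(y)=1/(4c(y))\ge1/(4\log(1/p))$, with equality on the orbit of constant losses. Also $\sum_{y\in O}\iota(y)\ge\Sigma(O)\log(1/p)$ for every orbit. Hence

$$E(b)=\min\Big\{b\log\frac{1-p}{p},\ \frac1{4\log(1/p)}\Big\}.$$

On this scale, the gambler's assessment agrees with the true probability of ruin until the capital reaches a fixed multiple of $(\log n)^2$. Beyond that point, further capital does not improve it. The dominant risk is then that a losing streak longer than any yet observed will prove self-sustaining.

## References

Billingsley, P., 1965. *Ergodic Theory and Information.* Wiley.

Castillo, I., Ročková, V., 2021. Uncertainty quantification for Bayesian CART. *Ann. Statist.* 49, 3482–3509.

Dembo, A., Zeitouni, O., 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer.

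Eichelsbacher, P., Ganesh, A., 2002. Bayesian inference for Markov chains. *J. Appl. Probab.* 39, 91–99.

Freidlin, M.I., Wentzell, A.D., 1984. *Random Perturbations of Dynamical Systems.* Springer.

Ganesh, A., Green, P., O'Connell, N., Pitts, S., 1998. Bayesian network management. *Queueing Systems* 28, 267–282.

Ganesh, A., O'Connell, N., 1999. An inverse of Sanov's theorem. *Statist. Probab. Lett.* 42, 201–206.

Ganesh, A., O'Connell, N., 2000. A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6, 1021–1034.

Henkes, Y., van Parys, B.P.G., Zwart, B., 2026. Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.

Kontoyiannis, I., Mertzanis, L., Panotopoulou, A., Papageorgiou, I., Skoularidou, M., 2022. Bayesian context trees: modelling and exact inference for discrete time series. *J. Roy. Statist. Soc. B* 84, 1287–1323.

Papageorgiou, I., Kontoyiannis, I., 2024. Posterior representations for Bayesian context trees: sampling, estimation and convergence. *Bayesian Anal.* 19, 501–529.

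Papangelou, F., 1996. Large deviations and the Bayesian estimation of higher-order Markov transition functions. *J. Appl. Probab.* 33, 18–27.

Parry, W., Pollicott, M., 1990. Zeta functions and the periodic orbit structure of hyperbolic dynamics. *Astérisque* 187–188.

Paschalidis, I.Ch., Vassilaras, S., 2001. On the estimation of buffer overflow probabilities from measurements. *IEEE Trans. Inform. Theory* 47, 178–191.

Robbins, H., 1970. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409.

Seneta, E., 1981. *Non-negative Matrices and Markov Chains*, 2nd ed. Springer.

Shalizi, C.R., 2009. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 1039–1074.

Su, L., Mukherjee, S., 2021. Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems. arXiv:2106.06894.

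Walters, P., 1975. Ruelle's operator theorem and $g$-measures. *Trans. Amer. Math. Soc.* 214, 375–387.

Willems, F.M.J., 1998. The context-tree weighting method: extensions. *IEEE Trans. Inform. Theory* 44, 792–798.

Willems, F.M.J., Shtarkov, Y.M., Tjalkens, T.J., 1995. The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory* 41, 653–664.
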